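# Portal MAMS-A\*: Multi-Agent Multi-Scale A\* with Nearly Optimal Worst-Case Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that abstract a common $d$-dimensional world of side $2^\ell$ by the distance rule of MAMS-A\*, with resolution parameter $\alpha$, and seek an optimal path in the merged graph of their abstractions. This graph can have $\Theta(n\ell\alpha^d)$ vertices, and the known optimality theorem does not bound the communication. We give an algorithm that finds an optimal path for all admissible heuristics and leaves it distributed among the agents. For fixed $d\ge2$ and $\varepsilon>0$, $\alpha\ge2\sqrt d$, and mutually known positions, it sends
$$O\big(n\alpha^{d-1}\log\alpha+n\ell\alpha^{d-2+\varepsilon}\big)$$
messages, and $\varepsilon$ can be dropped if $d\ge5$. On average over $\alpha$ in a unit interval the second term disappears, so the bound no longer depends on the size of the world. When $n\ge2$ and $\alpha$, the world and the range of map values are large enough, we prove worst-case lower bounds on the bits sent by any deterministic protocol. They match the averaged bound up to a constant factor. For some $\alpha$ in every such interval they also match the displayed bound, up to the factor $\alpha^\varepsilon$ if $d\le4$.

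## 1 Introduction

People who plan a trip together rarely exchange everything they know. Each knows one neighborhood in detail and the rest only roughly, and they compare travel times at the few places where one person's knowledge takes over from another's. Multi-scale planners give a robot knowledge of the same kind.

Kambhampati and Davis [2] planned on quadtrees by refining coarse solutions. Hauer et al. [3] tied the resolution to the distance from the agent, so that a cell of side $2^k$ is refined only within distance about $\alpha2^k$. Du et al. [4] ran searches at several resolutions and let them share states. These works concern a single planner.

Nissim and Brafman [5] distributed A\* among agents that send a state only to the agents for which it is relevant. Lim and Tsiotras [1], whose work is the closest to ours, combined that search with the abstraction of [3]. Their main theorem states that, with admissible heuristics, MAMS-A\* stops after finitely many iterations with an optimal path in the merged graph. Their aim is to avoid transmitting that graph. However, MAMS-A\* publishes every vertex it expands, and the theorem guarantees no saving. Later work on communication-aware planning, such as [6], studies how to compress the maps that are sent.

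General shortest path protocols also apply. Simulating Dijkstra's algorithm between two parties takes a constant number of messages per vertex; see Cheng et al. [7, Theorem D.1]. Botea et al. [8] reduced a search to the boundary vertices of a partition. Fan et al. [9] answered distributed reachability queries with traffic bounded in terms of the number of such vertices. Lower bounds for distance problems usually embed set disjointness in a specially designed graph [10]. These results do not determine the communication needed in our setting. Here the agents' knowledge overlaps, a partition has to be chosen, and the graph is dictated by the agents' positions.

In this paper we keep the optimality guarantee of [1] and determine its worst-case communication cost, in the parameter range of Theorem 2. We use a search on boundary vertices, an idea taken from [5, 8, 9]. Our contributions are the analysis of a partition of the merged graph with a very small boundary (Theorem 1) and a lower bound for arbitrary protocols (Theorem 2). In the plane, for example, the merged graph can have $\Theta(n\ell\alpha^2)$ vertices, while $O(n\alpha\log\alpha+n\ell\alpha^\varepsilon)$ messages suffice for every $\alpha\ge2\sqrt2$, and $O(n\alpha\log\alpha)$ suffice on average over $\alpha$. The proofs use no result of [1].

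## 2 Problem Formulation

Throughout, $d\ge2$ and $\varepsilon>0$ are fixed, and implied constants depend only on them. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and
$$\sigma(R)=\begin{cases}R^{d-2+\varepsilon},&2\le d\le4,\\ R^{d-2},&d\ge5.\end{cases}$$

### 2.1 Multiresolution World Representation

The world $\mathcal W=[0,2^\ell]^d$, $\ell\ge1$, is represented by the complete dyadic tree. Pruned trees are treated in Section 5. A node $Q$ of *level* $k\in\{0,\dots,\ell\}$ is a closed dyadic cube of side $2^k$ with center $\bar Q$. Two cubes *touch* if they intersect.

Each node has a value $V(Q)\ge0$ and a *mass* $m(Q)=2^{dk}V(Q)$. To count bits, we assume that masses are integers in $[0,2^b)$, or $\infty$ for impassable nodes. A map is *additive* if every node's mass is the sum of its children's masses, that is, if $V$ is an average. Our upper bounds hold for all maps, and our lower bounds hold even for additive maps.

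### 2.2 Abstract Graph Construction

Agent $i\in\{1,\dots,n\}$ is located at $p_i\in\mathcal W$. As in [1], it descends from the root and *splits* a node $Q$ of level $k\ge1$ when
$$\|\bar Q-p_i\|\le R_k:=\alpha2^k+\sqrt d. \tag{1}$$
Its vertex set $\mathcal V_i$ consists of the nodes that it reaches and does not split. It knows the masses of the nodes that it reaches and no others.

### 2.3 Merged Graph

The vertex set $\mathcal V_\Phi$ of the merged graph $\mathcal G_\Phi$ consists of the inclusion-minimal cubes in $\bigcup_i\mathcal V_i$. These are the nodes that some agent reaches and no agent splits, and they tile $\mathcal W$. Two vertices are neighbors if they share more than one point. The proofs are unchanged if neighbors must share a $(d-1)$-dimensional set. Entering a vertex $v$ of level $k$ costs
$$c(v)=2^{dk}\big(\lambda_1V(v)+\lambda_2\big)=\lambda_1m(v)+\lambda_22^{dk},\qquad\lambda_1,\lambda_2\in(0,1]. \tag{2}$$

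### 2.4 Path-Planning Problem

Let $s,t\in\mathcal V_\Phi$ be the start and the goal, and let $J=\operatorname{dist}(s,t)$ be the optimal cost. All agents know the parameters, the query and the positions. Sharing the positions takes one broadcast per agent. Thus the shape of $\mathcal G_\Phi$ is public, while its costs are distributed.

A protocol solves the problem if every agent learns $J$ and, when $J<\infty$, the agents jointly hold one optimal path. This means that each vertex of the path is recorded, together with its predecessor, by an agent that has this vertex.

Agent $i$ may have a heuristic $h_i$ with values of $O(b+\ell)$ bits. It is *admissible* if $0\le h_i(v)\le\operatorname{dist}(v,t)$ on $\mathcal V_i\cap\mathcal V_\Phi$.

Our upper bounds count reliable point-to-point messages. Our lower bounds use $h_i=0$ and hold in the blackboard model [18], where every bit reaches all agents and is counted once, and the bits sent so far determine who speaks next. Our algorithm also runs in that model.

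## 3 The Portal MAMS-A\* Algorithm

A vertex may be known to many agents, but only one of them needs to search it. We give it to the first agent that knows it. The *owner* of $v\in\mathcal V_\Phi$ is
$$o(v)=\min\{i:v\in\mathcal V_i\},$$
and we put $h(v)=h_{o(v)}(v)$. A *cut edge* joins neighbors with different owners, and $\kappa$ denotes the number of cut edges. The *portals* are $s$, $t$ and the endpoints of the cut edges, so there are at most $2\kappa+2$ of them. Owners, cut edges and portals are public.

The *portal graph* has two kinds of arcs $(u,v)$ between distinct portals.

- If $\{u,v\}$ is a cut edge, the arc has length $L(u,v)=c(v)$.
- If $o(u)=o(v)$, its length $L(u,v)$ is the least cost of a path from $u$ to $v$ through vertices of that owner.

Arcs of infinite length are omitted. Agent $o(v)$ can compute the length of every arc into $v$ without communication.

Each agent keeps labels $g$ and an OPEN list for its own portals. Its *offer* is the triple $\langle v,g(v),h(v)\rangle$ of an open portal with least $g+h$, or "none" if its list is empty. Agent 1 also acts as the coordinator.

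**Algorithm 1: Portal MAMS-A\*, run by the coordinator**

```
1  J ← Search(h)
2  if J = abort then J ← Search(0)
3  send J to all agents
4  if J < ∞ then ask o(t) to trace the path back from t
```

**Algorithm 2: Search(h)**

```
1  tell all agents to reset and to use h; collect their offers
2  while some offer is not "none" do
3      take an offer ⟨u, g(u), h(u)⟩ with least g + h
4      if u = t then return g(t)
5      send ⟨u, g(u)⟩ to the owners of u and of its neighbors
6      replace their offers by their replies
7      if this loop has used more than 8κ + 4 messages then return abort
8  return ∞
```

**Algorithm 3: ProcessMessage, run by agent i**

```
1  on reset:
2      OPEN ← ∅;  g(v) ← ∞ for all own portals v
3      if o(s) = i then g(s) ← 0 and OPEN ← {s}
4  on ⟨u, g(u)⟩:
5      remove u from OPEN if it is there
6      for each arc (u,v) with o(v) = i and g(u) + L(u,v) < g(v) do
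7          g(v) ← g(u) + L(u,v);  predecessor(v) ← u;  add v to OPEN
8  reply with the current offer
```

To trace the path, an agent follows predecessors and replaces each arc by the corresponding local path. At a cut edge it hands over to the next owner with one message.

Line 7 of Algorithm 3 can reopen a portal, as inconsistent heuristics require. Reopening can cause exponentially many expansions [13]. The budget in Algorithm 2 prevents this by falling back to the zero heuristic.

## 4 Analysis

We first reduce the message count to $\kappa$. We then bound $\kappa$ geometrically, and finally prove the lower bound.

### 4.1 Optimality and Communication

We use two standard facts about A\* with reopening on a finite graph with non-negative lengths [11, 12]. With an admissible heuristic, OPEN becomes empty only if the goal is unreachable, and when the goal is selected its label and predecessors give an optimal path. With a consistent heuristic, no vertex is expanded twice, and each expanded vertex satisfies $\operatorname{dist}(s,v)+h(v)\le J$.

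**Lemma 1.** *With admissible heuristics, Algorithm 1 solves the path-planning problem with $O(n+\kappa)$ messages of $O(b+\ell+\log n)$ bits each.*

*Proof.* Breaking a path between portals at its cut edges gives a walk in the portal graph of no greater cost. Conversely, every arc represents a path of the same cost. So distances between portals agree in the two graphs.

Every arc out of $u$ ends at a portal whose owner is contacted in line 5 of Algorithm 2. The offers of the other agents do not change. Hence Search performs A\* on the portal graph, and its answer is correct unless it aborts.

Expanding $u$ takes at most $2(1+\kappa_u)$ messages, where $\kappa_u$ is the number of cut edges at $u$. If no portal is expanded twice, the loop uses at most $2(2\kappa+2)+4\kappa=8\kappa+4$ messages. Thus Search never aborts with a consistent heuristic, and in particular Search(0) does not abort. Every call uses $O(n+\kappa)$ messages.

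Tracing visits each portal at most once. It gives a walk of cost $J$, which is a path because the costs (2) are positive.

A label is the cost of a walk with $O(\kappa+1)$ arcs, and hence with $2^{O(\ell)}$ vertices. It can be sent exactly as two integers of $O(b+\ell)$ bits, namely the total mass and the total volume of the vertices entered. ∎

**Lemma 2.** *Let $\alpha\ge2\sqrt d$.*

*(a) Agent $i$ splits a node of positive level if and only if (1) holds. If it splits a node, it splits every node of higher level that touches it.*

*(b) A vertex of $\mathcal G_\Phi$ belongs to $\mathcal V_i$ if and only if agent $i$ splits its parent.*

*(c) The levels of touching vertices of $\mathcal G_\Phi$ differ by at most one. In particular, all degrees are $O(1)$.*

*Proof.* Suppose (1) holds for a node $Q'$, and let $Q$ be a node of higher level $k$ touching $Q'$. Then
$$\|\bar Q-p_i\|\le\alpha2^{k-1}+\sqrt d+\tfrac{\sqrt d}{2}(2^{k-1}+2^k)\le R_k.$$
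This applies in particular to all ancestors of $Q'$, so the agent reaches and splits $Q'$. This proves (a).

The root satisfies (1), so every vertex has a parent. No agent splits a vertex of $\mathcal G_\Phi$, which gives (b).

If a vertex $u$ touches a vertex $v$ at least two levels higher, then by (a) an agent that splits the parent of $u$ also splits $v$. This is impossible, which gives (c). ∎

We need two lattice point estimates. The first is a discrete form of known bounds on the boundary of a union of congruent balls [14].

**Lemma 3.** *Let $R\ge2\sqrt d$, and let $S\subset\mathbb R^d$ be finite and nonempty. Every ball of radius $R$ contains $O(R^{d-1})$ points $z\in\mathbb Z^d$ with*
$$R-\sqrt d\le\min_{x\in S}\|z-x\|\le R+\sqrt d. \tag{3}$$

*Proof.* For such a $z$, take a nearest $x\in S$. Choose a signed coordinate vector $e$ with $(z-x)\cdot e\ge\|z-x\|/\sqrt d\ge R/(2\sqrt d)$, and call $e$ the type of $z$. For $9d\le\tau\le R/(2\sqrt d)$,
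$$\|z-\tau e-x\|^2\le(R+\sqrt d)^2-\tau\,(z-x)\cdot e\le(R+\sqrt d)^2-\tfrac92\sqrt d\,R<(R-\sqrt d)^2.$$
So $z-\tau e$ violates (3). On a line parallel to $e$, an interval of length $R/(2\sqrt d)$ therefore contains at most $9d$ points of type $e$. The ball meets $O(R^{d-1})$ lattice lines parallel to $e$, and each intersection is covered by $O(1)$ such intervals. Summing over the $2d$ types proves the claim. ∎

The second estimate concerns very thin shells. Its proof uses known methods: a determinant argument in the style of [15] for small $d$, and the approach of Götze [16] for $d\ge5$. We give the details because we need uniformity in the center.

**Lemma 4.** *For $R\ge1$ and $x\in\mathbb R^d$, there are $O(\sigma(R))$ points $z\in\mathbb Z^d$ with $R-R^{-3}/40\le\|z-x\|\le R$.*

*Proof.* These points satisfy $\big|\|z-x\|^2-R^2\big|\le\eta:=1/(20R^2)$.

*Case $d\le4$.* Fix the last $d-2$ coordinates, in one of $O(R^{d-2})$ ways. This leaves a set $Z\subset\mathbb Z^2$ in a disc of radius $R$, on which a function $\psi(z)=\|z-x'\|^2-\rho$ satisfies $|\psi|\le\eta$. It suffices to show $|Z|=O(R^\varepsilon)$, so assume $|Z|\ge3$.

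No three points of $Z$ are collinear. Indeed, at the middle one $\psi$ would lie at least $1>2\eta$ below the linear interpolation of the other two values.

For any four points of $Z$, the determinant with rows $(1,z,\|z\|^2)$ is an integer. Column operations replace its last column by $\psi(z)$, so its absolute value is at most $4\cdot4R^2\eta<1$. It therefore vanishes, and $Z$ lies on one circle.

Translate so that $0,z_1,z_2$ are three points of $Z$. Let $w$ be the center of the circle and put $\Delta=2\det(z_1,z_2)\neq0$. Since $2z_i\cdot w=\|z_i\|^2$, Cramer's rule shows that $\Delta w$ is an integer vector of length $O(R^3)$. The map $z\mapsto\Delta(z-w)$ injects $Z$ into the representations of $\|\Delta w\|^2$ as a sum of two squares. A positive integer $q$ has $O(q^{\varepsilon/6})$ such representations [17], so $|Z|=O(R^\varepsilon)$.

*Case $d\ge5$.* Write $\mathrm e(u)=e^{2\pi\mathrm iu}$. The function $\int_{-1}^1(1-|\tau|)\mathrm e(\tau u)\,d\tau=(\sin\pi u/\pi u)^2$ is non-negative, and is bounded below by a positive constant for $|u|\le1/20$. Evaluate it at $u=\|z-x\|^2-R^2$ and sum over $z\in\mathbb Z^d$ with weights $e^{-\pi\|z-x\|^2/R^2}$. This bounds the number of points by a constant times
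$$\int_{-1}^1\prod_{r=1}^d|\theta(\tau,x_r)|\,d\tau,\qquad\theta(\tau,\xi)=\sum_{a\in\mathbb Z}e^{-\pi(a-\xi)^2/R^2}\,\mathrm e\big(\tau(a-\xi)^2\big). \tag{4}$$
Expand $|\theta|^2$, fix the difference $q$ of the two indices, and apply Poisson summation to the remaining index. This gives
$$|\theta(\tau,\xi)|^2\le R\sum_{q,j\in\mathbb Z}\exp\Big(-\tfrac\pi2\big(q^2/R^2+R^2(2\tau q-j)^2\big)\Big).$$

The vectors $(q/R,\,R(2\tau q-j))$ form a planar lattice of determinant one. Let $\mu(\tau)\in[1/R,2]$ be the length of its shortest nonzero vector. The lattice lies on parallel lines $1/\mu$ apart, with spacing $\mu$ on each line. So the last sum is $O(1/\mu)$.

If $\mu(\tau)\le\gamma<1$, then $2\tau q$ is within $\gamma/R$ of an integer for some $1\le q\le\gamma R$. Such $\tau\in[-1,1]$ have measure at most $4\gamma^2$. Hence (4) is
$$O\Big(R^{d/2}\int_{-1}^1\mu^{-d/2}\,d\tau\Big)=O\Big(R^{d/2}\sum_{0\le i\le\log R}2^{i(d/2-2)}\Big)=O(R^{d-2}).\qquad∎$$

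The next lemma is the core of the upper bound. At fine levels an agent is far from all earlier agents and shares no boundary with them. At coarse levels it is nearly indistinguishable from one of them and owns almost nothing. Only $O(\log\alpha)$ levels lie in between.

**Lemma 5.** *For arbitrary fixed positions and $\alpha,A\ge2\sqrt d$,*
$$\kappa(\alpha)=O\big(n\alpha^{d-1}\log\alpha+n\ell\,\sigma(\alpha)\big),\qquad\int_A^{A+1}\kappa(\alpha)\,d\alpha=O\big(nA^{d-1}\log A\big).$$

*Proof.* For $2\le j\le n$ and $1\le k\le\ell$, let $F_{jk}$ be the set of nodes $Q$ of level $k$ that have a child $v\in\mathcal V_\Phi$ with $o(v)=j$ and with a neighbor $u$ of smaller owner. Charge each cut edge to the parent of its endpoint with the larger owner. By Lemma 2(c), $\kappa=O(\sum_{j,k}|F_{jk}|)$.

Fix $j$ and $k$, and rescale by $2^{-k}$. Put
$$x_i=2^{-k}p_i,\qquad R=2^{-k}R_k\in[\alpha,2\alpha],\qquad\delta_{jk}=2^{-k}\min_{i<j}\|p_i-p_j\|.$$
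The rescaled centers $z=2^{-k}\bar Q$ lie in a translate of $\mathbb Z^d$. Let $Q\in F_{jk}$, with $u$ and $v$ as above. By Lemma 2(b), agent $j$ splits $Q$ and no earlier agent does, so
$$\|z-x_j\|\le R<\min_{i<j}\|z-x_i\|. \tag{5}$$
We make three observations.

(i) *$F_{jk}$ is empty if $\delta_{jk}>5\alpha$.* The parent of $u$ touches $Q$, has level at most $k+1$, and is split by $i=o(u)<j$. Therefore
$$\|p_i-p_j\|\le R_{k+1}+\tfrac32\sqrt d\,2^k+R_k\le5\alpha2^k.$$

(ii) *Always $|F_{jk}|=O(\alpha^{d-1})$.* If $u$ had level $k-2$, then $o(u)$ would split $Q$ by Lemma 2(a). So $u$ has level $k-1$ or $k$.

In the first case an earlier agent splits a node of level $k$ touching $Q$, and hence $R<\min_{i<j}\|z-x_i\|\le R+\sqrt d$. In the second case $u$ is a node of level $k$ that touches $Q$ and is not split by $j$, and hence $R-\sqrt d<\|z-x_j\|\le R$. Apply Lemma 3 in the ball of radius $R$ about $x_j$, with $S=\{x_i:i<j\}$ and $S=\{x_j\}$ respectively.

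(iii) *Every $Q\in F_{jk}$ satisfies $R-\delta_{jk}<\|z-x_j\|\le R$.* This follows from (5) and the triangle inequality.

For fixed $j$, the number $\delta_{jk}$ halves when $k$ increases by one. So only $O(\log\alpha)$ levels have $\alpha^{-3}/320<\delta_{jk}\le5\alpha$, and (ii) applies to them. Levels with larger $\delta_{jk}$ contribute nothing by (i). Each remaining level contributes $O(\sigma(\alpha))$ by (iii) and Lemma 4. Summing over $j$ proves the first bound.

Now let $\alpha$ be uniform on $[A,A+1]$. The rescaled centers and the numbers $\delta_{jk}$ do not depend on $\alpha$. For fixed $j$, the levels with $\delta_{jk}>1$ contribute $O(A^{d-1}\log A)$ by (i) and (ii).

Suppose $\delta_{jk}\le1$. Only centers with $A-1<\|z-x_j\|\le A+1+\sqrt d$ can satisfy (iii), and by volume there are $O(A^{d-1})$ of them. Each does so with probability at most $\delta_{jk}$, because $R$ is uniform on a unit interval. The numbers $\delta_{jk}\le1$ sum to at most 2 over $k$. These levels thus contribute $O(A^{d-1})$ in expectation, and summing over $j$ proves the second bound. ∎

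**Theorem 1.** *Let $\alpha\ge2\sqrt d$, and let the positions be arbitrary. With admissible heuristics, Portal MAMS-A\* terminates and finds an optimal path in $\mathcal G_\Phi$, if one exists. It sends at most $T(\alpha)$ messages of $O(b+\ell+\log n)$ bits, where $T$ does not depend on the map, the query or the heuristics, and*
$$T(\alpha)=O\big(n\alpha^{d-1}\log\alpha+n\ell\,\sigma(\alpha)\big),$$
$$\int_A^{A+1}T(\alpha)\,d\alpha=O\big(nA^{d-1}\log A\big)\qquad(A\ge2\sqrt d).$$
*If $h$ is consistent on $\mathcal G_\Phi$, the number of messages is also $O(n+P)$, where $P$ is the number of portals with $\operatorname{dist}(s,v)+h(v)\le J$.*

*Proof.* Lemmas 1 and 5 give everything but the last sentence. A heuristic that is consistent on $\mathcal G_\Phi$ is consistent on the portal graph. Then Search does not abort and makes at most $P$ expansions. Each takes $O(1)$ messages by Lemma 2(c). Tracing visits only $t$ and expanded portals. ∎

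### 4.2 Lower Bound

We place the agents in close pairs, so that each knows some cells that its partner does not, and join these cells by the rungs of a ladder. Let $A\ge A_0$, where $A_0$ is a sufficiently large constant depending only on $d$. Let $\alpha\in[A,A+1]$, and assume
$$n\ge2,\qquad\ell\ge2\log(8nA),\qquad b\ge4d\ell+2\log(1/\lambda_1)+8. \tag{6}$$

Put $K=\lfloor\ell/2\rfloor$, so that $2^K\ge A$ and $2^\ell\ge8nA2^K$. Let $D$ be the power of two in $[4A2^K,8A2^K)$. For $1\le r\le\lfloor n/2\rfloor$, place two agents at
$$p_r^\pm=q_r\pm Ae_1,\qquad q_r=(2^{\ell-1},\,rD,\,2^{\ell-1},\dots,2^{\ell-1}),$$
where $e_1$ is the first coordinate vector. If $n$ is odd, place the last agent at $p_1^-$. Let $s$ and $t$ be the vertices containing the corners $(0,\dots,0)$ and $(2^\ell,\dots,2^\ell)$. Define
$$Y=\Big\{y\in(\tfrac12+4\mathbb Z)^{d-1}:\ 0.6A\le y_1\le0.7A,\ \ 0\le y_i\le\tfrac{A}{10\sqrt d}\text{ for }i\ge2\Big\}.$$
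Then $|Y|=\Theta(A^{d-1})$, and $\|y\|^2\le A^2/2$ on $Y$.

Call $(k,y)$, with $3\le k\le K$ and $y\in Y$, *good* if some $z\in\frac12+\mathbb Z$ with $z\ge A/2$ satisfies
$$\|2^k(z,y)-Ae_1\|\le R_k<\|2^k(z,y)+Ae_1\|. \tag{7}$$
Let $N(\alpha)$ be $\lfloor n/2\rfloor$ times the number of good $(k,y)$.

**Lemma 6.** *For every $\alpha\in[A,A+1]$ we have $N(\alpha)=\Omega(nA^{d-1}\log A)$. For some $\alpha\in[A,A+1]$ we also have $N(\alpha)=\Omega(n\ell A^{d-2})$.*

*Proof.* Let $3\le k\le\log A$ and $y\in Y$. Put $H=(R_k^2-4^k\|y\|^2)^{1/2}\ge2^kA/\sqrt2$. The interval $(H-A,H+A]$ has length at least $2^k$, so it contains $2^kz$ for some $z\in\frac12+\mathbb Z$. Then $|2^kz-A|\le H<2^kz+A$, which is (7). Also $z\ge A/\sqrt2-A/8\ge A/2$. So all these $(k,y)$ are good, which proves the first claim.

For each $y\in Y$, the positive numbers $z$ with $A\le\|(z,y)\|\le A+1$ form an interval of length at least one. Choose $z_y\in\frac12+\mathbb Z$ in it, and note that $z_y\ge A/\sqrt2$. The numbers $\|(z_y,y)\|^2$ lie in $\frac14\mathbb Z\cap[A^2,(A+1)^2]$, a set of size $O(A)$. Hence one value $\alpha^2$ occurs for $\Omega(A^{d-2})$ vectors $y$.

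For this $\alpha$, these $y$ and every $3\le k\le K$,
$$\|2^k(z_y,y)-Ae_1\|^2=\alpha^24^k-2^{k+1}z_yA+A^2\le R_k^2.$$
Projecting on the direction of $(z_y,y)$ gives
$$\|2^k(z_y,y)+Ae_1\|\ge\alpha2^k+Az_y/\alpha>R_k.$$
So these $(k,y)$ are good at all $K-2=\Omega(\ell)$ levels. ∎

Index by $j=1,\dots,N(\alpha)$ the triples $(r,k,y)$ with $(k,y)$ good, and fix a corresponding $z$ for each. By (7), $z\le2A$. The coordinates of $q_r$ are multiples of $2^K$, so $q_r+2^k(\pm z,y)$ are the centers of two nodes $Q_j^\pm$ of level $k$ in $\mathcal W$.

By (7) and symmetry, the agent at $p_r^\pm$ splits $Q_j^\pm$ and its partner does not. Agents of other pairs are at distance at least $D-0.7A2^K>R_k$ from these centers and do not split them either. The center of a child of $Q_j^\pm$ has distance more than $R_k-2A-\sqrt d\,2^{k-2}\ge R_{k-1}$ from $p_r^\pm$. Hence *the children of $Q_j^\pm$ are vertices of $\mathcal G_\Phi$ known only at $p_r^\pm$.*

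Let $\Lambda_j$ be the line parallel to $e_1$ through $\bar Q_j^-+(0,\frac12,\dots,\frac12)$. Its last $d-1$ coordinates are not integers. So the vertices it meets form a path across $\mathcal W$, and only consecutive ones touch.

Choose a child $a_j^\pm$ of $Q_j^\pm$ that meets $\Lambda_j$, and a child $\tilde a_j^\pm$ that does not. *Rung* $j$ is the part of the path from $a_j^-$ to $a_j^+$, and these two vertices are its *ends*. A vertex is *free* if it meets some $\Lambda_j$ or one of the two *side faces* $\{x_1=0\}$ and $\{x_1=2^\ell\}$ of $\mathcal W$.

**Lemma 7.** *The vertices $\tilde a_j^\pm$ are not free. Every path of free vertices from $s$ to $t$ contains both ends of some rung. For every $j$, some such path contains no rung ends other than $a_j^\pm$.*

*Proof.* Let rung $j$ come from $(r,k,y)$. A node of level $k$ on $\Lambda_j$ from $Q_j^-$ to $Q_j^+$ has its center within $R_k+2A$ of $p_r^-$, by convexity. Its parent is split, since $R_k+2A+\sqrt d\,2^{k-1}\le R_{k+1}$. So the vertices of the rung have level at most $k$, and their neighbors have level at most $k+1$.

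Consequently the vertices of the rung, their neighbors and $\tilde a_j^\pm$ all lie within $3\cdot2^k$ of $\Lambda_j$ in the maximum norm. They also lie within $3A2^K<2^{\ell-1}$ of the midplane $\{x_1=2^{\ell-1}\}$, so they miss the side faces.

They miss every other line as well, because the line of another triple $(r',k',y')$ is at least $4\cdot2^k$ from $\Lambda_j$ in the maximum norm:

- If $r'=r$ and $k'=k$, this follows from the spacing of $Y$.
- If $r'=r$ and $k'\ne k$, the second coordinates differ by at least $(0.6-0.35)A2^{\max(k,k')}$.
- If $r'\ne r$, the second coordinates differ by at least $D-0.7A2^K$.

It follows that $\tilde a_j^\pm$ is not free. It also follows that the only free neighbors of an inner vertex of rung $j$ are its two neighbors along $\Lambda_j$.

A path from $s$ to $t$ contains a vertex touching the midplane. All nodes of level $\ell-1$ satisfy (1), so this vertex has side at most $2^{\ell-2}$ and misses the side faces. If it is free, it therefore contains the point where some $\Lambda_j$ crosses the midplane. Since $z\ge A/2$, it is an inner vertex of rung $j$. A path of free vertices must then follow this rung to both ends.

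For the last claim, move from $s$ along the first side face, then along $\Lambda_j$, then along the second side face to $t$, and remove any loops. ∎

**Theorem 2.** *Let $A\ge A_0$ and assume (6). For the positions and the query above and every $\alpha\in[A,A+1]$, the following hold in the worst case over additive maps.*

*(a) Every deterministic protocol that computes $J$ sends $\Omega(bN(\alpha))$ bits.*

*(b) Every randomized protocol that outputs a number in $[J,2^{b/3}J]$ with probability at least $2/3$ sends $\Omega(N(\alpha))$ bits.*

*Here $N(\alpha)=\Omega(nA^{d-1}\log A)$ for every $\alpha$ in the interval, and $N(\alpha)=\Omega(nA^{d-1}\log A+n\ell A^{d-2})$ for at least one.*

*Proof.* The bounds on $N=N(\alpha)$ are Lemma 6. Put $X=2^{\lfloor b/2\rfloor}$ and $M=\lceil2^{d\ell+1}/\lambda_1\rceil$. Given $w^-,w^+\in\{0,\dots,X-1\}^N$, define weights on $\mathcal V_\Phi$ by
$$\omega(a_j^\pm)=w_j^\pm,\qquad\omega(\tilde a_j^\pm)=3X-w_j^\pm,$$
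with $\omega=0$ on all other free vertices and $\omega=3X$ on all remaining vertices. Put the mass $M\omega(v)$ on one unit cell of each vertex $v$, and extend additively. By (6), the total mass is at most $3XM2^{d\ell}<2^b$.

The siblings $a_j^\pm$ and $\tilde a_j^\pm$ have constant total mass. So no proper ancestor of a vertex has a mass depending on $w^-$ or $w^+$. The data of the agents at the points $p_r^-$ therefore depend only on $w^-$, and the data of the other agents depend only on $w^+$. Two players holding $w^-$ and $w^+$ can thus simulate any protocol with the same number of bits.

Every vertex that is not free has weight more than $2X$. By Lemma 7, the least weight of a path from $s$ to $t$ is
$$\omega^*=\min_j\,(w_j^-+w_j^+)\le2X-2.$$
The vertices of a path have total volume at most $2^{d\ell}\le\lambda_1M/2$. By (2),
$$\lambda_1M\omega^*\le J\le\lambda_1M\big(\omega^*+\tfrac12\big). \tag{8}$$
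So $J$ determines $\omega^*$.

(a) We use a fooling set [18]. Write $\hat w_j=X-1-w_j$. Each of the $X^N$ inputs $(w,\hat w)$ has $\omega^*=X-1$. Suppose two of them, $(w,\hat w)$ and $(w',\hat w')$, produce the same transcript. We may assume $w_j<w'_j$ for some $j$. Then $(w,\hat w')$ produces this transcript too, and the first player gives the same answer as on $(w,\hat w)$. But this input has $\omega^*<X-1$, a contradiction. Hence there are at least $X^N$ transcripts, and one has $\Omega(N\log X)=\Omega(bN)$ bits.

(b) Encode a subset of $\{1,\dots,N\}$ by the vector with entry 0 on the subset and $X-1$ elsewhere. By (8), $J\le\lambda_1M/2$ if the two subsets intersect, and $J\ge\lambda_1M(X-1)$ otherwise. An estimate within a factor $2^{b/3}$ separates these cases. Deciding whether two subsets of $\{1,\dots,N\}$ intersect, with error probability at most $1/3$, takes $\Omega(N)$ bits [19, 20]. ∎

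**Corollary 1.** *Let $A\ge A_0$ and assume (6). Let $C(p,\alpha)$ be the least worst-case number of bits with which a deterministic protocol solves all queries for the positions $p$. Then*
$$\max_p\int_A^{A+1}C(p,\alpha)\,d\alpha=\Theta\big(bnA^{d-1}\log A\big).$$
*If $d\ge5$, then also*
$$\max_p\ \max_{A\le\alpha\le A+1}C(p,\alpha)=\Theta\big(bn(A^{d-1}\log A+\ell A^{d-2})\big).$$
*For $2\le d\le4$ the second formula holds with an extra factor $A^\varepsilon$ on the last term of the upper bound. Portal MAMS-A\* attains these upper bounds.*

*Proof.* Under (6), the messages in Theorem 1 have $O(b)$ bits. Combine Theorems 1 and 2(a). ∎

## 5 Discussion

**Comparison with publishing expanded vertices.** Each agent splits $O(\alpha^d)$ nodes per level, so $|\mathcal V_\Phi|=O(n\ell\alpha^d)$. The positions of Section 4.2 attain this order. Indeed, for $3\le k\le K$, every node of level $k$ centered at distance between $0.75A2^k$ and $0.85A2^k$ from some $q_r$ is split, and its children are not.

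Give the goal mass $M$ and all other vertices mass zero. Every other vertex then has distance less than $J$ from $s$, so A\* with $h=0$ expands them all. A scheme that publishes each expanded vertex, as in [1], sends $\Omega(n\ell\alpha^d)$ messages here. The averaged bound of Theorem 1 is smaller by a factor of order $\ell\alpha/\log\alpha$.

**Pruned trees.** In [1] the world tree may have leaves of positive level. The optimality statement and the bounds on $T$ in Theorem 1 extend to this case, even if the pruning is not public. Run the algorithm on the merged graph of the complete tree. Each of its vertices $v$ lies in one true vertex $v^*$, which $o(v)$ reaches in the pruned tree. Let a step from $u$ to $v$ cost zero if $u^*=v^*$ and $c(v^*)$ otherwise, and use the heuristic $h_{o(v)}(v^*)$.

The owner of $v$ knows these costs. The pieces of a true vertex are connected at zero cost, and two true vertices are neighbors exactly when two of their pieces are. So distances are preserved, and the proof of Lemma 1 applies with the same $\kappa$. The resulting walk projects to an optimal path of the true merged graph.

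**Scope.** The algorithm saves messages at the price of local computation, namely up to one local shortest path search per expanded portal. Its expansions are sequential. MAMS-A\* is designed to leave the whole path with every agent, and doing the same here takes one further broadcast per vertex of the path.

Lemma 1 holds for arbitrary dyadic abstractions with public shapes, whereas the bounds on $\kappa$ use rule (1) with $\alpha\ge2\sqrt d$. The lower bounds need large $A$ and the wide range of costs in (6). Two gaps remain: the factor $A^\varepsilon$ for $d\le4$, and a factor $b$ between our deterministic upper bound and our randomized lower bound.

## 6 Conclusion

We have given a multi-agent multi-scale search that finds an optimal path in the merged graph for all admissible heuristics and communicates only where ownership changes. For $\alpha\ge2\sqrt d$, its message count averaged over a unit interval of $\alpha$ is $O(n\alpha^{d-1}\log\alpha)$, whatever the size of the world. In the parameter range of Theorem 2, no deterministic protocol improves on its averaged worst-case bit count by more than a constant factor. For particular values of $\alpha$, an additional term proportional to the depth $\ell$ is unavoidable.

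## References

[1] J. Lim and P. Tsiotras, "MAMS-A\*: Multi-agent multi-scale A\*," arXiv:1910.03640, 2019.

[2] S. Kambhampati and L. S. Davis, "Multiresolution path planning for mobile robots," *IEEE J. Robotics and Automation*, vol. 2, 1986.

[3] F. Hauer, A. Kundu, J. M. Rehg, and P. Tsiotras, "Multi-scale perception and path planning on probabilistic obstacle maps," *Proc. ICRA*, 2015.

[4] W. Du, F. Islam, and M. Likhachev, "Multi-resolution A\*," arXiv:2004.06684, 2020.

[5] R. Nissim and R. Brafman, "Distributed heuristic forward search for multi-agent planning," *J. Artificial Intelligence Research*, vol. 51, 2014.

[6] E. Psomiadis, D. Maity, and P. Tsiotras, "Communication-aware map compression for online path-planning," *Proc. ICRA*, 2024.

[7] Y. Cheng, T. Jiang, P. Sawettamalya, and H. Yu, "On the communication complexity of maximum matching and negative-weight shortest paths," arXiv:2607.05751, 2026.

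[8] A. Botea, M. Müller, and J. Schaeffer, "Near optimal hierarchical path-finding," *J. Game Development*, vol. 1, 2004.

[9] W. Fan, X. Wang, and Y. Wu, "Performance guarantees for distributed reachability queries," *Proc. VLDB Endowment*, vol. 5, 2012.

[10] A. Abboud, K. Censor-Hillel, S. Khoury, and A. Paz, "Smaller cuts, higher lower bounds," arXiv:1901.01630, 2019.

[11] P. E. Hart, N. J. Nilsson, and B. Raphael, "A formal basis for the heuristic determination of minimum cost paths," *IEEE Trans. Systems Science and Cybernetics*, vol. 4, 1968.

[12] J. Pearl, *Heuristics*. Addison-Wesley, 1984.

[13] A. Martelli, "On the complexity of admissible search algorithms," *Artificial Intelligence*, vol. 8, 1977.

[14] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Stability of boundary measures," arXiv:0706.2153, 2007.

[15] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

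[16] F. Götze, "Lattice point problems and values of quadratic forms," *Invent. Math.*, vol. 157, pp. 195–226, 2004.

[17] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979, ch. XVIII.

[18] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[19] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, 1992.

[20] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, 1992.
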